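# Latent Dimension of Gaussian Chains and Stars under Non-Gaussian Synthesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the number of latent variables found by Gaussian factor analysis is still needed when the local noises may be non-Gaussian. For a fixed nonsingular Gaussian vector, let $N(\epsilon)$ be the least number of values of a common random variable from which separate terminals can generate one sample within total variation $\epsilon$. Let $L=\ln(1/\epsilon)\to\infty$. With a fixed nondegenerate Gaussian noise, $\Theta(L^k)$ values are needed, where $k$ is the number of factors. For a Markov chain of length $n$ with nonzero correlations, this forces $k\ge n-1$. We show that with unrestricted noise the chain has $N(\epsilon)=L^{\lfloor n/2\rfloor+o(1)}$, and we find the exponent for every Gaussian tree, latent or explicit. The exponent need not be an integer: it is $(n-1)/2$ for $n\geq5$ variables with equal negative correlations. For three terminals sharing three independent Gaussian pairs, it is at most the exponent of matrix multiplication, and any upper bound on it gives Boolean circuits for matrix multiplication with the same exponent.**

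Keywords: Common Information, Factor Analysis, Gaussian Graphs, Nonnegative Rank

## I. Introduction

Wyner's common information [1] is the least value of $I(\mathbf X;\mathbf Y)$ over latent variables $\mathbf Y$ that make the entries of $\mathbf X$ conditionally independent. It is the rate of common randomness with which separate terminals can approximately generate a long block of copies of $\mathbf X$. Related synthesis problems under total variation are treated in [2], [3], and the Gaussian case in [4], [5].

Moharrer and Wei [6] reduced the Gaussian problem to *constrained minimum determinant factor analysis* (CMDFA). This maximizes $|D|$ over diagonal $D\succ0$ with $\Sigma-D\succeq0$, and the rank of $\Sigma-D$ counts the latent variables. They showed that the rank is at least $n-2$ for a Markov chain, and concluded that chains leave little room for dimension reduction. For a latent star, Hasan, Wei and Moharrer [7] showed that the CMDFA rank is $1$ or $n-1$.

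Gaussian latent variables suffice for minimizing mutual information. It does not follow that they suffice for minimizing dimension. Since one real number can encode a whole vector, dimension first needs an operational meaning, which the following example suggests.

*Example 1:* Four terminals want one sample of a Gaussian chain $X_1-X_2-X_3-X_4$, up to total variation $\epsilon$. The CMDFA solution has three factors. Placing each factor on a grid of order $L=\ln(1/\epsilon)$ points gives a common variable with $O(L^3)$ values. With this noise nothing smaller works, so the number of factors appears as an exponent of $L$.

The pair $(X_2,X_3)$ also makes the four outputs conditionally independent. But two terminals must then output the latent variables without noise, and quantizing these leaves an error of the order of the cell width. Can the exponent nevertheless be lowered to two? We will see that it can.

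Several works are close to this question. Li and El Gamal [8] introduced one-shot distributed simulation of log-concave vectors, and their fixed-length bound uses $O(1/\epsilon)$ bits. Wu and Verdú [9] and Ma, Wu and Yang [10] approximated a scalar Gaussian by finite location mixtures with a fixed Gaussian kernel. In particular, [10] shows that $\Theta(L)$ components are necessary and sufficient. Rohrbach *et al.* [11] gave polylogarithmic upper bounds on tensor-train ranks of Gaussian densities. Their approximations are signed, and expanding one into products gives $O(L^{n-1})$ terms for a chain. To our knowledge, the exponent for arbitrary mixtures of product distributions has not been studied for $n\ge3$.

In this paper we bound this exponent between two matrix ranks, and show that the two agree on every Gaussian tree. For a chain, non-Gaussian noise removes about half of the latent dimension. We then give two models in which the exponent falls below the rank of every factor decomposition. All three constructions write the density as a coarse positive mixture plus small signed corrections, and absorb the corrections into positive terms.

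Section II formulates the problem. Section III states the results and Section IV concludes. The proofs are in the appendices.

## II. Problem Formulation

Let $\mathbf X\sim\mathcal N(0,\Sigma)$ have density $p$, where $\Sigma\succ0$ is a non-diagonal $n\times n$ matrix. Terminal $i$ sees a common variable $W\in\{1,\dots,N\}$, whose law we may choose, and has unlimited private randomness. The joint output then has a law of the form

$$Q=\sum_{w=1}^N P(W=w)\prod_{i=1}^n Q_{i,w}. \tag{1}$$

Let $N(\epsilon)$ be the least $N$ for which some such $Q$ is within total variation $\epsilon$ of the law of $\mathbf X$. A fixed-length description of $W$ takes $\lceil\log_2N(\epsilon)\rceil$ bits. We define the *synthesis dimension*

$$d(\mathbf X)=\lim_{\epsilon\to0}\frac{\ln N(\epsilon)}{\ln L},\qquad L=\ln\frac1\epsilon, \tag{2}$$

and write $\underline d$ and $\overline d$ for the lower and upper limits.

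For diagonal $D$ with $0\prec D\preceq\Sigma$, let $N_D(\epsilon)$ be the same minimum when the output must be $\mathbf u_W+\mathbf Z$. Here $\mathbf u_1,\dots,\mathbf u_N$ are arbitrary codewords and $\mathbf Z\sim\mathcal N(0,D)$ is independent of $W$.

We use two ranks:

$$r(\Sigma)=\max_{I\cap J=\emptyset}\operatorname{rank}\Sigma_{IJ},\qquad k(\Sigma)=\min_{\substack{D\text{ diagonal}\\0\preceq D\preceq\Sigma}}\operatorname{rank}(\Sigma-D). \tag{3}$$

The second is the minimum rank of factor analysis [12], with zero noise variances allowed. Since $\Sigma_{IJ}$ is a submatrix of $\Sigma-D$, we have $r(\Sigma)\le k(\Sigma)$.

Throughout, $\Sigma$ is fixed and $\epsilon$ is sufficiently small. The positive constants $c,C$ may change from line to line and never depend on $\epsilon$.

## III. Main Results

We begin with the baseline for Gaussian noise. It is the vector form of the scalar result in [10], and Appendix I proves it by the same moment-matrix method.

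*Theorem 1:* For fixed diagonal $D$ with $0\prec D\preceq\Sigma$, we have $N_D(\epsilon)=\Theta\big(L^{\operatorname{rank}(\Sigma-D)}\big)$.

Thus the CMDFA rank is the exponent of the smallest codebook for the Wyner-optimal Gaussian channel. Theorem 2, proved in Appendix II, removes the restriction on the noise.

*Theorem 2:* For every non-diagonal $\Sigma\succ0$,

$$cL^{r(\Sigma)}\le N(\epsilon)\le C(L\ln L)^{k(\Sigma)}. \tag{4}$$

*Remark 1:* The main point is that the upper bound allows zero noise variances. Such a decomposition has infinite mutual information, so CMDFA excludes it. Nevertheless, its factors count only once each in the exponent.

### A. Markov Chains and Latent Trees

A *Gaussian tree* is a nonsingular Gaussian vector indexed by the nodes of a tree, whose inverse covariance has nonzero off-diagonal entries exactly on the edges. Let $\mathbf X$ consist of any $n\ge2$ of its nodes, called observed. Let $\tau$ be the least number of nodes, observed or hidden, whose removal leaves at most one observed node in each component. The next result is proved in Appendix III.

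*Theorem 3:* For every Gaussian tree and every choice of $n\geq2$ observed nodes, $r(\Sigma)=k(\Sigma)=\tau$. Consequently $d(\mathbf X)=\tau$, and

$$\log_2N(\epsilon)=\tau\log_2L+O(\ln\ln L).$$

*Corollary 1:* A Gaussian chain $X_1-\cdots-X_n$ with nonzero correlations has $d(\mathbf X)=\lfloor n/2\rfloor$. In contrast, $N_D(\epsilon)\ge cL^{n-1}$ for every fixed diagonal $D$ with $0\prec D\preceq\Sigma$.

Indeed, $\tau=\lfloor n/2\rfloor$ for a path. Also $\Sigma-D=\Sigma(D^{-1}-\Sigma^{-1})D$. The middle factor is tridiagonal with nonzero off-diagonal entries, so its rank is at least $n-1$. In particular, the CMDFA rank of a chain is exactly $n-1$.

*Remark 2:* A latent star has $\tau=1$ for all edge weights. When one edge dominates, its CMDFA rank is $n-1$ [7]. The channel that minimizes mutual information then needs $\Theta(L^{n-1})$ codewords, while the generative channel needs $\Theta(L)$.

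*Remark 3:* Theorem 2 also settles fully observed models on bipartite graphs, such as grids, for almost all edge weights. Conditioning on a vertex cover bounds $k(\Sigma)$ by its size. For the two color classes $I,J$, we have $\operatorname{rank}\Sigma_{IJ}=\operatorname{rank}(\Sigma^{-1})_{IJ}$, which is generically the matching number. By König's theorem, $d(\mathbf X)$ equals the matching number.

### B. Star Structure with Negative Correlations

A latent star has correlations $\rho_{ij}=a_ia_j$. Reversing the sign gives a very different answer, proved in Appendix IV.

*Theorem 4:* Let $\Sigma\succ0$ be a correlation matrix with $\rho_{ij}=-a_ia_j$ for $i\ne j$, where all $a_i\neq0$. Then $N(\epsilon)\ge c(L/\ln L)^{(n-1)/2}$. If $n\ge5$, then

$$d(\mathbf X)=\frac{n-1}{2}. \tag{5}$$

*Remark 4:* Here $r(\Sigma)=1$. After sign changes all off-diagonal entries of $\Sigma-D$ are negative, so the Perron–Frobenius theorem gives $k(\Sigma)=n-1$. Hence neither bound in (4) is tight in general. For $n\ge5$, equal positive correlations give $d=1$ and equal negative ones give $d=(n-1)/2$, however weak they are.

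### C. Triangle Structure

Finally, we let each terminal output two variables. Let $(U_e,V_e)$, $e\in\mathbb Z/3$, be independent Gaussian pairs with correlations in $(-1,1)\setminus\{0\}$. Terminal $e$ must output $(V_{e-1},U_e)$, and the product in (1) runs over the three terminals.

Any factor model with independent noises at the terminals needs three factors, because the loadings of $V_0,V_1,V_2$ must be nonzero and mutually orthogonal. Let $\omega$ be the exponent of matrix multiplication over $\mathbb C$ [13]. Appendix V proves the following.

*Theorem 5:* For the triangle, $2\le\underline d\le\overline d\le\omega$. Moreover, the integer product of two $M\times M$ zero-one matrices can be computed by Boolean circuits of size $M^{\overline d+o(1)}$.

*Remark 5:* Since $\omega<2.38$ [14], three independent pairs are cheaper to synthesize jointly than separately, although no terminal takes part in all three. (A recent preprint [15] announces $\omega\le9/4$.) Conversely, an upper bound on $\overline d$ is itself a matrix multiplication algorithm.

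## IV. Conclusion

We measured the latent dimension of a Gaussian vector by the growth of the smallest common alphabet that synthesizes it. With fixed Gaussian noise, this is the number of factors. With arbitrary noise, it is $\lfloor n/2\rfloor$ for a chain and the size of a smallest separator for any Gaussian tree. It can also be a half-integer, or be tied to matrix multiplication. We have not determined whether the factors $\ln L$ in (4) are necessary, whether (5) holds for $n=3,4$, or the exponent for general $\Sigma$.

## References

[1] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[2] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] G. Xu, W. Liu, and B. Chen, "A lossy source coding interpretation of Wyner's common information," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

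[5] L. Yu and V. Y. F. Tan, "Common information, noise stability, and their extensions," arXiv:2211.01788.

[6] A. Moharrer and S. Wei, "Algebraic properties of solutions to common information of Gaussian vectors under sparse graphical constraints," *Allerton Conference*, 2017.

[7] M. M. Hasan, S. Wei, and A. Moharrer, "Algebraic properties of Wyner common information solution under graphical constraints," arXiv:1901.06466.

[8] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," arXiv:1601.05875.

[9] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," *Allerton Conference*, 2010.

[10] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913.

[11] P. B. Rohrbach, S. Dolgov, L. Grasedyck, and R. Scheichl, "Rank bounds for approximating Gaussian densities in the tensor-train format," arXiv:2001.08187.

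[12] G. Della Riccia and A. Shapiro, "Minimum rank and minimum trace of covariance matrices," *Psychometrika*, vol. 47, 1982.

[13] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997.

[14] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," *J. Symbolic Comput.*, vol. 9, 1990.

[15] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, 2026.

[16] S. L. Braunstein *et al.*, "Separability of very noisy mixed states and implications for NMR quantum computing," *Phys. Rev. Lett.*, vol. 83, 1999.

[17] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[18] A. J. E. M. Janssen, "Some Weyl–Heisenberg frame bound calculations," *Indag. Math.*, vol. 7, 1996.

## Appendix I: Proof of Theorem 1

We first fix conventions for all the appendices. A *product* is a function $\prod_ig_i(x_i)$ with one factor per terminal. Suppose $q$ is a sum of $N$ nonnegative products and $\|q-p\|_1\le\epsilon$. Then $q/\int q$ has the form (1) and is within total variation $\epsilon$ of $p$.

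For upper bounds it therefore suffices to reach $L^1$ error $Ce^{-cR^2}$, and then to take $R=C\sqrt L$. We may restrict all functions to the box where every coordinate lies in $[-R,R]$.

*Upper bound.* Write $\mathbf X=A\mathbf Y+\mathbf Z$, where $\mathbf Y$ is standard Gaussian in $\mathbb R^k$ and $k=\operatorname{rank}(\Sigma-D)$. The joint density $p(y,x)$ is $p(x)$ times a Gaussian density in $y$ with fixed covariance. Poisson summation gives

$$h^k\sum_{j\in\mathbb Z^k}p(hj,x)=p(x)\big(1+O(e^{-c/h^2})\big).$$

Take $h=1/R$ and discard the terms with $|hj|>R$. This leaves $O(R^{2k})$ codewords.

*Lower bound.* For $0<\rho\le1$, let $\Gamma_\rho=[e^{-\rho(a-b)^2/(2m)}]_{a,b=0}^{m-1}$. This Toeplitz matrix has symbol $\sqrt{2\pi m/\rho}\sum_{l\in\mathbb Z}e^{-m(\theta+2\pi l)^2/(2\rho)}$. Hence

$$\lambda_{\min}(\Gamma_\rho)\ge e^{-\pi^2m/(2\rho)}. \tag{6}$$

Choose $B$ with $B'(\Sigma-D)B=I_k$, and put $t_a=Ba/\sqrt m$ for $a\in\{0,\dots,m-1\}^k$. The matrix with entries $E\,e^{\mathrm i(t_a-t_b)'\mathbf u_W}$ has rank at most $N$.

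Each entry is the characteristic function of the output divided by that of $\mathbf Z$, at a point of squared norm $O(m)$. It therefore differs by at most $2\epsilon e^{Cm}$ from the corresponding entry of $\Gamma_1^{\otimes k}$. For $m=\lfloor cL\rfloor$ with $c$ small, (6) shows that the matrix is nonsingular. So $N\ge m^k$. ∎

## Appendix II: Proof of Theorem 2

### A. Lower bound

Let $\operatorname{rank}\Sigma_{IJ}=r$. Canonical correlation analysis gives independent standardized pairs $(U_l,V_l)$, $l\le r$, with correlations $\rho_l\in(0,1)$. Each $U_l$ is a function of $\mathbf X_I$ and each $V_l$ is a function of $\mathbf X_J$. For one pair, and $0\le a,b<m$,

$$E\,e^{\mathrm i(aU-bV)/\sqrt m}=e^{-(1-\rho)a^2/(2m)}\,(\Gamma_\rho)_{ab}\,e^{-(1-\rho)b^2/(2m)}. \tag{7}$$

By (6), the Kronecker product of these $r$ matrices has least singular value at least $e^{-Cm}$. Under $Q$, the same expectations form a matrix of rank at most $N$, and each changes by at most $2\epsilon$. Taking $m=\lfloor cL\rfloor$ gives $N\ge m^r$.

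### B. Absorbing signed terms

The *weight* of a sum of complex products is the sum of their sup norms. The following lemma uses a standard sign-averaging device, familiar from the separability of states near the identity [16].

*Lemma 1:* Suppose there are $n$ terminals. Let $G_a$ be nonnegative products, and let $H_a$ be a sum of $N_a$ complex products of weight at most $2^{1-n}$. Then $\sum_aG_a(1+\operatorname{Re}H_a)$ is a sum of at most $\sum_a(1+4^{n-1}N_a)$ nonnegative products.

*Proof:* The real part of a product with sup norm $\theta$ is a sum of $2^{n-1}$ terms $\theta\prod_it_i(x_i)$, with $-1\le t_i\le1$. Add $\theta$ to each term and use

$$1+\prod_it_i=2^{1-n}\sum_{\sigma\in\{\pm1\}^n:\ \prod_i\sigma_i=1}\ \prod_i(1+\sigma_it_i).$$

For each $a$, the constants added total at most $1$. They can be taken from the $1$ in $1+\operatorname{Re}H_a$. ∎

### C. Upper bound

*Step 1: Reduction.* Write $\mathbf X=A\mathbf Y+\mathbf Z$ with $k=k(\Sigma)$ factors, and let $S$ be the set of zero noise variances. Since $\Sigma_{SS}\succ0$, a linear change of $\mathbf Y$ makes $\mathbf X_S$ a subvector of $\mathbf Y$.

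We synthesize the larger vector $(\mathbf Y,\mathbf X_{S^c})$, with one terminal per coordinate, and discard the extra outputs. Its density is

$$p(y,x)=\gamma(y)\prod_{i\notin S}\phi_i(x_i-a_i'y), \tag{8}$$

where $\gamma$ and the $\phi_i$ are nondegenerate Gaussian densities. Put $\lambda=\ln(2R^2)$ and $h=\delta/(\lambda R)$, where $\delta\in(0,1]$ is a constant to be chosen. The constants $C$ below do not depend on $\delta$.

*Step 2: An interpolation kernel.* Let $U$ have density proportional to $e^{-\cosh u}$. Shifting the contour by $\pm\mathrm i$ gives $|Ee^{\mathrm itU}|\le Ce^{-|t|}$. Also $P(|U|>\lambda)\le Ce^{-R^2}$. Define

$$\ell(t)=\frac{\sin\pi t}{\pi t}\,\frac{\sin t}{t}\,Ee^{\mathrm itU/\lambda},\qquad\text{so that}\qquad|\ell(t)|\le\frac{Ce^{-|t|/\lambda}}{1+t^2}.$$

Its Fourier transform is $\hat\ell(\xi)=P(|\xi-V-U/\lambda|\le\pi)$, where $V$ is uniform on $[-1,1]$ and independent of $U$. The numbers $\hat\ell(\xi+2\pi m)$, $m\in\mathbb Z$, are nonnegative and sum to one. For $|\xi|\le1$ we have $1-\hat\ell(\xi)\le Ce^{-R^2}$. By Poisson summation,

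$$\sum_{j\in\mathbb Z}\ell(t-j)e^{\mathrm i\xi j}=e^{\mathrm i\xi t}\sum_m\hat\ell(\xi+2\pi m)e^{2\pi\mathrm imt}. \tag{9}$$

This has modulus at most $1$, and it is within $Ce^{-R^2}$ of $e^{\mathrm i\xi t}$ when $|\xi|\le1$.

The Fourier transform of $p(y,x)$ in $y$ is bounded by $Ce^{-c|\xi|^2}$, uniformly in $x$. Put $A_j(x)=p(hj,x)$. Applying (9) in each coordinate gives, uniformly in $(y,x)$,

$$p(y,x)=\sum_{j\in\mathbb Z^k}A_j(x)\prod_{l=1}^k\ell(y_l/h-j_l)+O(e^{-R^2}). \tag{10}$$

Each term is a product, but it may be negative.

*Step 3: Summation by parts.* By (9), $s(t)=\sum_j\ell(t-j)$ lies in $[1/2,1]$ for large $R$. Define

$$b_j(t)=\frac{s(t)e^{-|t-j|/\lambda}}{\sum_ie^{-|t-i|/\lambda}},\qquad m_j(t)=\sum_{i>j}\big(\ell(t-i)-b_i(t)\big).$$

The full sum of $\ell(t-i)-b_i(t)$ is zero, so $m_j$ is also minus the sum over $i\le j$. Using whichever tail points away from $t$, we get

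$$|m_j(t)|\le Ce^{-|t-j|/\lambda}\le C\lambda b_j(t). \tag{11}$$

Let $\nabla_T$ be the mixed forward difference in the indices $j_l$, $l\in T$. Summation by parts turns the sum in (10) into

$$\sum_j\ \sum_{T\subseteq\{1,\dots,k\}}\ \prod_{l\notin T}b_{j_l}(y_l/h)\prod_{l\in T}m_{j_l}(y_l/h)\ \nabla_TA_j(x). \tag{12}$$

On the box, discarding the indices with $|hj|_\infty>2R$ changes (12) by at most $C\lambda^ke^{-R/(h\lambda)}\le C\lambda^ke^{-R^2}$. There remain $O((R^2\lambda/\delta)^k)$ indices.

*Step 4: Positivity.* Let $f$ be one factor of (8), viewed as a function of $y$. On the relevant region, $\ln f$ has gradient $O(R)$ and bounded Hessian. Since $hR\le1$, for $|j'-j|_\infty\le1$ we have

$$|\nabla_Tf(hj')|\le C(hR)^{|T|}f(hj).$$

The discrete Leibniz rule now writes $\nabla_TA_j$ as a bounded number of products, each at most $C(hR)^{|T|}A_j$ in modulus.

Let $G_j=A_j\prod_lb_{j_l}(y_l/h)$ be the term with $T=\emptyset$. It is a positive product. By (11) and $\lambda hR=\delta$, the terms with $T\ne\emptyset$ sum to $G_jH_j$, where $H_j$ is a sum of $O(1)$ products of weight at most $C\delta$.

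For a small constant $\delta$, Lemma 1 applies. We obtain $O((R^2\ln R)^k)$ nonnegative products with $L^1$ error $Ce^{-cR^2}$. ∎

## Appendix III: Proof of Theorem 3

Given a separating set of $\tau$ nodes, the observed variables have a diagonal conditional covariance $D$, and $\operatorname{rank}(\Sigma-D)\le\tau$. Hence $k(\Sigma)\le\tau$. It remains to show $r(\Sigma)\ge\tau$.

Root the tree. While at least two observed nodes remain, take a deepest node $v$ whose subtree contains at least two of them. Each child subtree contains at most one. So $v$ lies on a path, inside its subtree, that joins two observed nodes. Record $v$ and this path, and delete the subtree.

The recorded nodes form a separating set. We therefore obtain at least $\tau$ vertex-disjoint paths. Put one endpoint of each in $I$ and the other in $J$.

Let $K$ be the inverse covariance of the whole tree. By Jacobi's identity,

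$$\det\Sigma_{IJ}=\pm\det K_{J^c,I^c}/\det K.$$

Each nonzero term in the expansion of $\det K_{J^c,I^c}$ consists of disjoint directed paths from $I$ to $J$, together with a permutation of the other nodes. In a tree this path system is unique: an edge is used exactly when each of its sides contains an odd number of points of $I\cup J$.

Thus $\det K_{J^c,I^c}$ is, up to sign, the product of the entries of $K$ along the recorded paths, times a principal minor of $K$. Both are nonzero, so $r(\Sigma)\ge\tau$. Theorem 2 gives the remaining claims. ∎

## Appendix IV: Proof of Theorem 4

Here $\Sigma$ is a positive diagonal matrix minus $aa'$. Its inverse is a diagonal matrix plus $bb'$, with all $b_i\ne0$. After rescaling the coordinates,

$$p(x)=\Psi(x)F(x),\qquad F(x)=e^{-z(x)^2/2},\qquad z(x)=\sum_ix_i,$$

where $\Psi$ is a positive product.

### A. Lower bound

We use a fooling-set argument [17]. Take $R=c\sqrt L$, and let $\Delta_x=x+[0,1/R]^n$ for $x\in[-R,R]^n$. The probability of $\Delta_x$ is within constant factors of $R^{-n}p(x)$. For small $c$ it exceeds $2\epsilon$, so $Q(\Delta_x)$ is also within constant factors of $R^{-n}p(x)$.

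Write $Q=\sum_wQ_w$ as a sum of $N$ product measures. Assign to each $x$ an index $w$ with $Q_w(\Delta_x)\ge Q(\Delta_x)/N$.

Suppose $x$ and $\tilde x$ receive the same $w$, and $z(x)=z(\tilde x)=0$. Let $y$ and $\tilde y$ be their coordinatewise maximum and minimum. Then

$$Q_w(\Delta_y)Q_w(\Delta_{\tilde y})=Q_w(\Delta_x)Q_w(\Delta_{\tilde x}),$$

and hence $p(y)p(\tilde y)\ge c\,p(x)p(\tilde x)/N^2$. The factor $\Psi$ cancels, and $z(y)=-z(\tilde y)=|x-\tilde x|_1/2$. Therefore $|x-\tilde x|_1^2\le8\ln N+C$.

Packing the hyperplane $z=0$ with points farther apart than this gives $N\ge c(R/\sqrt{\ln 2N})^{n-1}$. This implies the stated bound.

### B. Upper bound

Let $n\ge5$ and fix an integer $\nu\geq1$, on which constants may depend. Put

$$B=\lceil R^{1/\nu}\rceil,\qquad s_l=B^l,\qquad M=B^2,\qquad J_l=(Ms_l)^2.$$

Let $v_\perp$ be the projection of $v$ onto $z=0$, and put $\Phi(v)=\frac n2|v_\perp|^2=\frac12(n|v|^2-z(v)^2)$. The function

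$$G_a(x)=F(x)e^{-\Phi(x-a)}$$

is a positive product, since its cross terms cancel. It depends only on $a_\perp$. We approximate $F$ on a lattice of these functions, and correct the error on successively coarser lattices.

*Step 1: One identity at each scale.* Sum $G_a$ over the projection of $M^{-1}\mathbb Z^n$ onto $z=0$. Poisson summation gives, for a constant $c_n>0$,

$$\Pi_0:=c_nM^{1-n}\sum_aG_a=F(1+E_0),\qquad E_0=\sum_{\substack{y\in\mathbb Z^n\setminus0\\z(y)=0}}\prod_ie_0(y_i,x_i),$$

where $e_0(y,x)=\exp(-2\pi^2M^2y^2/n+2\pi\mathrm iMyx)$.

For $l\ge1$, let $u^l\in[0,s_l)^n$ be $x$ reduced coordinatewise modulo $s_l$, and put $\zeta_l=z(u^l)$. For $a\in s_l\mathbb Z^n$, the set $\mathcal C_a=a+[0,s_l)^n+Ms_l\mathbb Z^n$ is a Cartesian product. Summing over $a$ modulo $Ms_l(1,\dots,1)$, define

$$\Pi_l=e^{n|u^l|^2/2}\sum_a\mathbf 1_{\mathcal C_a}G_a.$$

The point $x$ lies in $\mathcal C_a$ exactly when $x-a=u^l+Ms_lm$ for some $m\in\mathbb Z^n$. Putting $y=m_\perp$ gives $\Pi_l=Fe^{\zeta_l^2/2}(1+E_l)$, where

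$$E_l=\sum_{\sigma=0}^{n-1}\ \sum_{\substack{y\in(\mathbb Z-\sigma/n)^n\setminus0\\z(y)=0}}\prod_ie_l(y_i,x_i),\qquad e_l(y,x_i)=e^{-n(Ms_ly)^2/2-nMs_lyu_i^l}.$$

For $M\ge4n$, all $l\ge0$ and all $y\in n^{-1}\mathbb Z$, we have $|e_l(y,\cdot)|\le e^{-c(Ms_ly)^2}$.

For $l\geq1$, put

$$T_l=\sum_{i\le J_l}\frac{(-\zeta_l^2/2)^i}{i!},\qquad V_l=1-e^{\zeta_l^2/2}T_l=\sum_{i>J_l}v_{l,i}\zeta_l^{2i}.$$

Multiplying out the two series shows $|v_{l,i}|\le1/i!$. Set $T_0=1$ and $V_0=0$. Then for every $l\ge0$,

$$F=T_l\Pi_l+F\,(V_l-E_l+V_lE_l). \tag{13}$$

*Step 2: Splitting the errors.* For $j>l$, let $E_{l,j}$ contain the terms of $E_l$ with $B^{j-l-1}<|y|_\infty\le B^{j-l}$. When $j=l+1$, replace the lower restriction by $y\ne0$.

Fix $\sigma$ and omit the constraint $z(y)=0$. The range of $y$ is then a disjoint union of $n$ Cartesian products, according to the first coordinate that meets the lower restriction. That coordinate has $Ms_l|y_i|\ge Bs_j/n$. The constraint on the integer $z(y)$ can be restored by averaging $O(B^{j-l})$ additive characters. Hence

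$$E_{l,j}\text{ is a sum of }O(B^{j-l})\text{ products of weight }O(e^{-cB^2s_j^2}). \tag{14}$$

Let $V_{l,j}$ contain the terms of $V_l$ with $J_{j-1}<i\le J_j$. For a polynomial $P=\sum_\alpha c_\alpha\prod_k\zeta_k^{\alpha_k}$, define the submultiplicative norm

$$\|P\|=\sum_\alpha|c_\alpha|\prod_k\big((e^{2n}+n)s_k\big)^{\alpha_k}.$$

It dominates the sup norm. Since $J_{j-1}=B^2s_j^2\ge B^4s_l^2$, for large $R$ we have

$$\|T_l\|\le e^{Cs_l^2},\qquad\|V_{l,j}\|\le e^{-B^2s_j^2}. \tag{15}$$

*Step 3: Polynomials.* We claim that a polynomial $P$ of degree $q\geq1$ in $\zeta_1,\dots,\zeta_l$, with $l\le\nu$, is a sum of $O(qs_l)$ products of weight $O(s_l\|P\|)$.

Put $t=u^1/s_1\in[0,1)^n$. Let $q'$ be a power of two, and let $\exp_{q'}$ be the Taylor polynomial of $\exp$ of degree $q'$. For $q'/2<j\le q'$, the coefficient of $w^j$ in $\prod_i\exp_{q'}(wt_i)$ is $z(t)^j/j!$.

Extract this coefficient from the values at $nq'+1$ equally spaced points on $|w|=q'$. This represents $z(t)^j$ with weight at most $j!\,(q')^{-j}e^{nq'}\le e^{2nj}$. Summing over dyadic $q'$, one family of $O(q)$ products represents all powers $z(t)^j$, $0\le j\le q$, with these weights.

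Next, $\zeta_k=s_1z(t)+\kappa_k$, where $0\le\kappa_k\le ns_k$. Each $\kappa_k$ is determined by the digit sums

$$\delta_i=z(u^i-u^{i-1})/s_{i-1}\in\{0,\dots,nB-1\},\qquad2\le i\le l.$$

Thus $P=\sum_j\beta_j(\delta)z(t)^j$, with $\sum_je^{2nj}\sup|\beta_j|\le\|P\|$. Expand each $\beta_j$ in the $(nB)^{l-1}$ characters of the digit sums. These characters are products of modulus one, and the coefficients are at most $\sup|\beta_j|$. This proves the claim.

*Step 4: Iteration.* Define

$$W_{l,j}=V_{l,j}-E_{l,j}+\sum_{\max(j',j'')=j}V_{l,j'}E_{l,j''}.$$

Then (13) reads $F=T_l\Pi_l+\sum_{j>l}W_{l,j}F$. Start at $l=0$, and expand the factor $F$ in $W_{l,j}F$ at scale $j$ whenever $j\le\nu$. This gives

$$F=\Pi_0+\sum_{l=1}^{\nu}\ \sum_{0=l_0<\dots<l_t=l}W_{l_0,l_1}\cdots W_{l_{t-1},l_t}T_l\Pi_l+O(e^{-R^2})F. \tag{16}$$

The remainder consists of the steps that pass beyond $\nu$. It is bounded by (14), (15) and $s_\nu\ge R$.

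In every $\Pi_l$, keep only the terms with $|a_\perp|\le2nR$. As $s_l=O(R)$, this leaves $O((MR)^{n-1})$ terms for $l=0$, and $O(M(R/s_l)^{n-1})$ terms for $l\ge1$. Every $G_a$ that is kept also occurs in $\Pi_0$.

The multiplier of $\Pi_l$ in (16) is a bounded sum of expressions $PE$. Here $P$ is a polynomial of degree $O(J_l)$ in $\zeta_1,\dots,\zeta_l$. The factor $E$ contains at most one $E_{l_i,j}$, with $j\le l_{i+1}$, from each step. By (14), $E$ has $O(s_l)$ products. By Step 3, $P$ has $O(J_ls_l)$ products.

The last step contains a factor whose second index is $l$. So, including $e^{n|u^l|^2/2}$, the multiplier has weight at most

$$Cs_l\,e^{Cs_l^2-cB^2s_l^2}\le e^{-B}$$

for large $R$. In particular, the discarded terms contribute $O(e^{-R^2})F$ on the box, where they satisfy $\Phi(x-a)\ge2R^2$.

The number of products at scale $l\ge1$ is

$$O\big(J_ls_l^2\,M(R/s_l)^{n-1}\big)=O\big(M^3s_l^{5-n}R^{n-1}\big)=O(M^3R^{n-1}),$$

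because $n\ge5$. Relative to the coefficient $c_nM^{1-n}$ in $\Pi_0$, the corrections attached to any one $G_a$ have weight $O(M^ne^{-B})$, which tends to zero.

Take real parts, apply Lemma 1, and multiply by $\Psi$. We obtain $O((MR)^{n-1})=O(R^{(n-1)(1+2/\nu)})$ nonnegative products, with relative error $O(e^{-R^2})$ on the box. Since $\nu$ is arbitrary, $\overline d\le(n-1)/2$. ∎

## Appendix V: Proof of Theorem 5

The argument of Appendix II-A, with one terminal against the other two, gives $\underline d\ge2$.

### A. Upper bound

After rescaling, the density is a positive product times $\prod_ef(u_e,v_e)$, where $f(u,v)=e^{-(u+v)^2/2}$. Put

$$G_b(u,v)=f(u,v)e^{-(u-v-b)^2/2}=e^{-u^2-v^2+b(u-v)-b^2/2}.$$

*Step 1: Expanding one pair.* We use a theta-function construction of the kind known for Gaussian Gabor systems [18]. Let $h=1/\ln R$ and $q=e^{-\pi^2/(2h^2)}$. Define $c_j$ by

$$\Theta(w)=\prod_{m\ge1}(1-q^{4m}w)(1-q^{4m}/w)=\sum_{j\in\mathbb Z}c_jq^{j^2}w^j.$$

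Euler's identity states that

$$\prod_{m\ge1}(1+q^{4m}w)=\sum_{j\ge0}\frac{q^{2j(j+1)}w^j}{\prod_{i=1}^j(1-q^{4i})}.$$

It gives $c_0\ge1$ and $|c_j|\le Cq^{j^2}$.

The Fourier transform of $e^{-t^2/2}\sum_jc_je^{\mathrm i\pi jt/h}$ at $2\pi m/h$ is $\sqrt{2\pi}\,q^{4m^2}\Theta(q^{-4m})$. This vanishes for every integer $m\ne0$. By Poisson summation,

$$f(u,v)=\frac{h}{\sqrt{2\pi}\,\Theta(1)}\sum_{b\in h\mathbb Z}\ \sum_{j\in\mathbb Z}c_j\,G_b(u,v)\,e^{\mathrm i\pi j(u-v-b)/h}. \tag{17}$$

On the box, keeping only $|b|\le4R$ and $|j|\le R$ causes relative error $O(e^{-R^2})$.

*Step 2: Grouping.* Multiply the three truncated expansions. The terms with $j_0=j_1=j_2=0$ are $O((R/h)^3)$ positive products, which we call base terms.

Group the others by $s\le\max_e|j_e|<2s$, for $s=1,2,4,\dots\le R$. Each such range is a disjoint union of three Cartesian products, in each of which one fixed index has $|j_e|\ge s$.

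Put $t=\lceil s^2/R\rceil$, and split the values of $b$ into $O(R/(ht))$ blocks of at most $t$ consecutive points. If $b^\circ$ is the first point of the block of $b$, then $|b-b^\circ|\le s^2/R$. So $G_b/G_{b^\circ}$ is a function of $u$ times a function of $v$, each at most $e^{Cs^2}$ on the box.

The sum over one triple of blocks and one Cartesian range is therefore a base term times

$$\operatorname{tr}(A_0A_1A_2).$$

Here $A_e$ has rows indexed by $(b_{e-1},j_{e-1})$ and columns by $(b_e,j_e)$. It has size $O(st)$ and depends only on the variables of terminal $e$. All entries are at most $e^{Cs^2}$, and those of one matrix are at most $e^{Cs^2}q^{s^2}$.

*Step 3: Fast multiplication.* Fix $\eta>0$. Tensor powers of one fixed bilinear algorithm [13] express the trace as $O((st)^{\omega+\eta})$ products of three linear forms, whose coefficients are at most $(st)^C$. Each such term is a product over the terminals.

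The total weight attached to one base term is at most $\sum_sR^Ce^{Cs^2}q^{s^2}$. This tends to zero, so Lemma 1 applies.

Since $st=O(R^2)$, the number of products for a given $s$ is

$$O\big(h^{-3}R^{2\eta}\cdot R^3s^\omega t^{\omega-3}\big).$$

If $s^2\le R$, then $t=1$ and $R^3s^\omega\le R^{3+\omega/2}\le R^{2\omega}$. If $s^2>R$, then

$$R^3s^\omega t^{\omega-3}\le R^{6-\omega}s^{3\omega-6}\le R^{2\omega}.$$

Both estimates use only $2\le\omega\le3$. Summing over $s$ gives $\overline d\le\omega+\eta$, and $\eta$ is arbitrary.

### B. From synthesis to circuits

By (6), the matrix (7) has an inverse of norm $e^{O(m)}$. For each pair there are therefore functions $f_{e,a},g_{e,b}$, $0\le a,b<m$, bounded by $e^{O(m)}$, with

$$E\,f_{e,a}(U_e)g_{e,b}(V_e)=\delta_{ab}.$$

Apply the test function $g_{e-1,b_{e-1}}(V_{e-1})f_{e,a_e}(U_e)$ at terminal $e$. The joint expectations $\prod_e\delta_{a_eb_e}$ form the tensor of $m\times m$ matrix multiplication.

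Now take expectations under an optimal mixture for $\epsilon=e^{-Cm}$, with $C$ large. This gives a sum of $N\le m^{\overline d+o(1)}$ rank-one tensors whose factors have entries $e^{O(m)}$. After these entries are rounded to $O(m)$ bits, the sum is entrywise within $e^{-m}$ of the matrix multiplication tensor.

Take $m=\lceil\ln^2M\rceil$ and $k=\lceil\ln M/\ln m\rceil$. The $k$-th Kronecker power approximates multiplication of matrices of size $m^k\in[M,mM]$, with entrywise error at most $2ke^{-m}$. On zero-one inputs, each output has error at most $2k(mM)^4e^{-m}$. This is below $1/2$ for large $M$, so rounding gives the exact product.

Recursive evaluation uses $km^{O(1)}\max(N,m^2)^k$ exact operations on numbers of $O(km)$ bits. Since $\overline d\geq2$, the circuit has size $M^{\overline d+o(1)}$. ∎
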